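# THE COST OF CONJUGATE DIRECTIONS IN LIMITED STORAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conjugate direction method for $Ax=b$ rests on nonsingular matrices $U$ and $V$ for which $V^HAU$ is lower triangular. We ask how many matrix-vector products with $A$ and $A^H$ are needed to form the columns of such a pair, explicitly and in order. Arithmetic is exact, only $M$ numbers can be stored, and arbitrary smooth operations on them are free. For a general matrix of order $n$ and $8n\le M\le n^2$, the answer is $2n-\Theta(\sqrt M)$. Thus, with storage for $o(n)$ vectors, the $2n$ products of biconjugation and bidiagonalization are asymptotically optimal. If $A^H$ is unavailable and $M\le10^{-4}n^2$, at least $\frac1{40}(n^5/M)^{1/3}$ products are needed; this last bound is not known to be sharp.

## 1. Introduction

This paper determines the number of matrix-vector products needed to generate conjugate directions in limited storage. Let $A$ be a nonsingular matrix of order $n$. Following Stewart [15], we call nonsingular matrices $U=(u_1,\dots,u_n)$ and $V=(v_1,\dots,v_n)$ an *$A$-conjugate pair* if

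$$i<j\ \Longrightarrow\ v_i^HAu_j=0. \tag{1.1}$$

Given such a pair, the iteration

$$x_k=x_{k-1}+\frac{v_k^H(b-Ax_{k-1})}{v_k^HAu_k}\,u_k \tag{1.2}$$

solves $Ax=b$ in $n$ steps, whatever $b$ and $x_0$ may be. Since step $k$ involves only $u_k$ and $v_k$, the directions can be discarded as they are used.

Stewart lists six ways of constructing a pair. Four of them, connected with the LU, QR and Hessenberg decompositions, refer at each step to all the earlier directions. The other two are a form of the Lanczos process [11] and the bidiagonalization of Golub and Kahan [8]. These keep only a few vectors, but at each step they multiply once by $A$ and once by $A^H$. With ample storage $n$ products would do, for they reveal the whole matrix. Now there are infinitely many conjugate pairs, and an algorithm may choose whichever it finds convenient. Is there one that can be generated in little storage with one product per step, or at least without $A^H$?

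The classical result in this direction is the theorem of Faber and Manteuffel [7] (see also [12]). It characterizes the matrices for which a short recurrence of a prescribed form generates orthogonal bases of Krylov subspaces. It does not restrict algorithms of other forms, nor pairs unrelated to Krylov subspaces. Later, Chan, de Pillis, and van der Vorst [4] computed the Lanczos tridiagonal matrix without $A^H$, and Sonneveld and van Gijzen [14] solved a single generic system with about $n+n/s$ products and $O(s)$ vectors. These methods do not form the left directions $v_k$. Recently Dereziński, Epperly, and Meyer [6], Halikias, Hochstenbach, and Townsend [10], and Chen et al. [5] have proved lower bounds for arbitrary algorithms based on matrix-vector products. Their models do not limit storage, and so cannot yield a bound greater than $n$.

We consider all algorithms that work in exact arithmetic, perform smooth operations on $M$ stored numbers, and deliver $(u_1,v_1),\dots,(u_n,v_n)$ in turn. An algorithm need only succeed on some nonempty open set of matrices. We prove the following.

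* For $8n\le M\le n^2$ the least possible number of products is $2n-\Theta(\sqrt M)$. Moreover, an algorithm with at most $2n$ products must make one product of each kind per step throughout its run, apart from $O(\sqrt M)$ in any stretch of steps.
* An algorithm that never uses $A^H$ needs $\Omega\big((n^5/M)^{1/3}\big)$ products, provided $M\le10^{-4}n^2$. With a bounded number of vectors this is $\Omega(n^{4/3})$.
* The directions of Stewart's first four schemes, with their parameters chosen as in Theorem 4.4, cost $\Omega(n^3/M)$ products however they are computed, provided $M$ is at most a small multiple of $n^2$.

The lower bounds persist on any smooth family of matrices of codimension $c$, with $M+c$ in place of $M$.

The plan of cutting a computation into short segments, each of which can produce little output, is due to Borodin and Cook [3]. Abrahamson [2] applied it to matrix inversion with access to single entries. Smoothness was used by Abelson [1] to measure the information carried by real numbers. Our Lemma 3.1 is an exact, dimension-counting relative of the orthogonal vector game of Marsden, Sharan, Sidford, and Valiant [13]. The new difficulty is that the algorithm itself chooses the conditions that its later outputs must satisfy. We meet it by differentiating the algorithm along perturbations that leave those conditions fixed. The differentiated algorithm turns out to compute null vectors of a bordered matrix, and there is a limit to how cheaply that can be done.

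In §2 we define the class of algorithms and give one that saves on the order of $\sqrt M$ products. The perturbation argument occupies §3, and the lower bounds are drawn from it in §4.

Two limitations should be noted. The constants in the lower bounds are large, so that the results are asymptotic ones. And we have not found the exact order of the cost without $A^H$: for storage $O(n)$ it lies between $n^{4/3}$ and $n^2$.

As in [15], $X^{|k}$ denotes the first $k$ columns of $X$. The unit vectors are $e_1,\dots,e_n$. "Smooth" means infinitely differentiable in the real and imaginary parts. Dimensions are counted in complex units, so that a real subspace or manifold is assigned half its real dimension. The proofs apply equally to real matrices with real dimensions.

## 2. Generators

Some regularity must be required of an algorithm, since otherwise a whole matrix could be packed into the digits of one number. We require only smoothness.

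**Definition 2.1.** Let $\mathcal A$ be a nonempty smooth submanifold of the nonsingular matrices in $\mathbb C^{n\times n}$. A *generator on $\mathcal A$ with storage $M\ge1$* has a state $z\in\mathbb C^M$, whose initial value is a smooth function of $A$. It performs a fixed finite sequence of operations, each of one of the following kinds.

1) A *right product*: $q=\kappa(z)$, $\ z\leftarrow\varphi(z,Aq)$.
2) A *left product*: $q=\kappa(z)$, $\ z\leftarrow\varphi(z,A^Hq)$.
3) An *output*: $(u_k,v_k)=\omega(z)$.

The maps $\kappa,\varphi,\omega$ may differ from one operation to the next, and are smooth on open sets containing the arguments that occur. There are $n$ outputs, numbered in the order in which they are made. For every $A\in\mathcal A$ they form an $A$-conjugate pair.

We call $q$ a *query* and $Aq$ or $A^Hq$ its *response*. Throughout, $T$ is the total number of products, and

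$$N=M+\operatorname{codim}\mathcal A .$$

When $\mathcal A$ is open, $N=M$.

The definition makes no charge for arithmetic or for constants. It also allows any preprocessing whose result fits in storage. Ordinary programs with branches are covered as well. Suppose a program built from arithmetic, conjugation, real square roots and comparisons succeeds on a set of matrices of positive measure. Then one of its countably many paths succeeds on a semialgebraic set of positive measure, and hence on an open set. On a smaller open set each radicand along this path is either positive or identically zero, and there the path is a generator.

Bidiagonalization is a generator with $M=O(n)$ and $T=2n-1$. The following algorithm does a little better. Its recurrence is the one-sided form of the Lanczos recurrence (see [9]). The saving comes from starting the recurrence late, the first $d$ directions being short vectors that require no right products.

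**Algorithm 2.2.** Let $2\le d\le n$ and $v_1=(1,1,\dots,1)^T$.

1) For $k=1,2,\dots,n$
   1) If $k\le d$, let $u_k$ be the vector in $e_k+\operatorname{span}(e_1,\dots,e_{k-1})$ that is orthogonal to $v_2,\dots,v_k$.
   2) If $k>d$, let $y=Au_{k-1}$ and
   $$\beta=\frac{v_k^Hu_{k-1}}{v_{k-1}^Hu_{k-2}},\qquad \alpha=\frac{v_k^H(y-\beta u_{k-2})}{v_k^Hu_{k-1}},\qquad u_k=y-\alpha u_{k-1}-\beta u_{k-2}.$$
   3) Output $(u_k,v_k)$.
   4) If $k<n$, let $v_{k+1}=A^Hv_k$.

Statement 1.1 needs only a table of the first $d$ components of $v_2,\dots,v_d$. We do not recommend the algorithm for floating-point use; its purpose is to show that the bounds of §4 are sharp.

**Theorem 2.3.** *For all $A$ outside a proper algebraic subset of $\mathbb C^{n\times n}$, Algorithm 2.2 produces an $A$-conjugate pair with $2n-d-1$ products and storage $4n+d^2$.*

**Proof.** There are $n-1$ left products and $n-d$ right products. Besides the table, only two of the $u_k$ and two of the $v_k$ are kept.

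Since $v_i^HA=v_{i+1}^H$, condition (1.1) says that $u_k$ is orthogonal to $v_2,\dots,v_k$. For $k\le d$ this holds by construction. Let $k>d$, and assume it for smaller indices. If $2\le i\le k-2$, then $v_i$ is orthogonal to $u_{k-1}$ and $u_{k-2}$, and $v_i^Hy=v_{i+1}^Hu_{k-1}=0$. The choice of $\beta$ gives $v_{k-1}^Hu_k=0$, and the choice of $\alpha$ gives $v_k^Hu_k=0$.

The algorithm therefore succeeds, with $U$ and $V$ nonsingular, provided that the determinants of the systems in statement 1.1 and the numbers $v_k^HAu_k$ are all nonzero. These quantities are successively defined rational functions of the entries of $A$. Hence it is enough to exhibit one matrix at which none vanishes.

Let $A$ be tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,1)$. Then $v_2=e_1$, and $v_2,\dots,v_{k+1}$ span the same space as $e_1,\dots,e_k$. The systems in statement 1.1 are nonsingular. By induction $u_k=\pm e_k$ and $v_k^HAu_k=\pm1$. ∎

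## 3. Perturbation

We shall repeatedly *shrink* a manifold, that is, replace it by a nonempty open subset. This does not change its codimension. A continuous matrix function has constant rank on the open set where its rank is greatest. Hence, after shrinking, any finite number of spaces spanned by smooth vector functions may be assumed to have constant dimensions. We do this without further comment. A dot denotes the derivative along a tangent vector $E$; it is real-linear in $E$.

The first lemma says that a few products can discover null vectors only on a thin set of matrices.

**Lemma 3.1.** *Let $\mathcal M$ be a nonempty smooth submanifold of $\mathbb C^{n\times n'}$, and let $\theta:\mathcal M\to\mathbb C^P$ be smooth. For $B\in\mathcal M$ and $t=1,\dots,r$, let $y_t$ be $Bq_t$ or $B^Hq_t$, the kind depending only on $t$, where $q_t$ is a smooth function of $\theta,y_1,\dots,y_{t-1}$. Let $X\in\mathbb C^{n'\times m}$ be a smooth function of $\theta,y_1,\dots,y_r$. If $X$ has rank $m$ and $BX=0$ throughout $\mathcal M$, then*

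$$\operatorname{codim}\mathcal M\ge m(n-r)-P .$$

**Proof.** Let there be $p$ right and $\ell$ left products. Append the columns of $X$ as further right queries $q_{r+1},\dots,q_{r+m}$, whose responses are zero.

Call a right product *new* if its query is not in the span of the earlier right queries. Call it *informative* if its response is not in the span of the earlier right responses. An informative product is new, and at most $p$ products are informative. Since $B$ annihilates an $m$-dimensional subspace of the span of the right queries, at least $m$ products are new without being informative. Let $\mathcal D$ index $m$ of them. For $t\in\mathcal D$ we have

$$y_t=\sum_i\gamma_{ti}\,y_i, \tag{3.1}$$

where $i$ runs over the earlier informative products. The coefficients $\gamma_{ti}$ are unique and smooth, and there are at most $mp$ of them in all.

Fix $B\in\mathcal M$. Let $\mathcal T$ be the space of tangent vectors $E$ along which $\dot\theta=0$ and all $\dot\gamma_{ti}=0$. Its codimension in $\mathbb C^{n\times n'}$ satisfies

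$$\operatorname{codim}\mathcal T\le\operatorname{codim}\mathcal M+P+mp. \tag{3.2}$$

Let $\mathcal E_t$ be the space of all $E\in\mathbb C^{n\times n'}$ such that, for every $i\le t$, $Eq_i=0$ if product $i$ is a right one and $E^Hq_i=0$ if it is a left one. Set

$$c_t=\dim\mathcal E_t-\dim(\mathcal T\cap\mathcal E_t).$$

Then $c_0=\operatorname{codim}\mathcal T$. Since the $\mathcal E_t$ are nested, $c_{t-1}\ge c_t\ge0$.

Let $t\in\mathcal D$ and $E\in\mathcal T\cap\mathcal E_{t-1}$. By induction, $\dot q_i=0$ for $i\le t$ and $\dot y_i=0$ for $i<t$. Differentiating (3.1) gives $Eq_t=\dot y_t=0$. Thus $\mathcal T\cap\mathcal E_{t-1}=\mathcal T\cap\mathcal E_t$, and

$$c_{t-1}-c_t=\dim\mathcal E_{t-1}-\dim\mathcal E_t=\dim\{Eq_t:E\in\mathcal E_{t-1}\}.$$

Because product $t$ is new, there is a vector $w$ orthogonal to the earlier right queries with $w^Hq_t=1$. For any $y$ orthogonal to the left queries, $E=yw^H$ lies in $\mathcal E_{t-1}$ and satisfies $Eq_t=y$. Hence $c_{t-1}-c_t\ge n-\ell$.

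Summing over $\mathcal D$ gives $\operatorname{codim}\mathcal T\ge m(n-\ell)$. With (3.2) this proves the lemma. ∎

We return to a generator on $\mathcal A$. A *segment* is a set of consecutive operations, possibly empty. For a segment $I$ we use the following notation.

* $|I|$ is the number of its outputs, and $U_I,V_I$ are the matrices formed from them.
* $a(I)$ and $h(I)$ are the numbers of its right and left products, and $t(I)=a(I)+h(I)$.
* $\mathcal Q_I$ and $\mathcal S_I$ are the spans of its right and left queries.

The outputs of $I$ depend on $A$ only through the state at the start of $I$ and the responses within $I$. We need only the infinitesimal form of this fact.

**Definition 3.2.** Let $G:\mathcal A\to\mathbb C^{n\times g}$ be smooth and of rank $g$. Let $\mathcal Q$ and $\mathcal S$ be subspaces of $\mathbb C^n$ spanned by smooth vector functions of $A$. Then $G$ is *determined by* $(\mathcal Q,\mathcal S)$ if there is a smooth $\zeta:\mathcal A\to\mathbb C^M$ such that, for every tangent vector $E$ at every point of $\mathcal A$,

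$$E\mathcal Q=0,\quad E^H\mathcal S=0,\quad\dot\zeta=0\quad\Longrightarrow\quad\dot G=0 .$$

Taking $\zeta$ to be the state at the start of $I$, we see by induction over the operations that $U_I$ and $V_I$ are determined by $(\mathcal Q_I,\mathcal S_I)$.

The next lemma is the heart of the paper. It shows that if $G$ has many more columns than $\mathcal S$ has dimensions, then directions conjugate to $G$ can be produced only slowly.

**Lemma 3.3.** *Let $G$ be determined by $(\mathcal Q,\mathcal S)$, and put $D=g-\dim\mathcal S$. Let $J$ be a segment with $r$ products, and let $F$ consist of $m$ of the columns of $U_J$. If throughout $\mathcal A$ we have $G^HAF=0$, and the columns of $F$ are linearly independent modulo $\mathcal Q$, then*

$$m(D-3r)\le3N .$$

**Proof.** Let $J$ have $p$ right and $\ell$ left products, and let $z$ be the state at its start. Put $c=\operatorname{codim}\mathcal A$ and $W=AF$. After shrinking, choose a smooth $Z:\mathcal A\to\mathbb C^{n\times m}$ with

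$$Z^H\mathcal Q=0,\qquad Z^HF=I_m .$$

We consider perturbations $E=YZ^H$ with $Y\in\mathbb C^{n\times m}$. Let $\mathcal K(A)$ be the real subspace of those $Y$ for which

(a) $E$ is tangent to $\mathcal A$, and $\dot\zeta=0$, $\dot z=0$;

(b) $Y^H\mathcal S=0$, and $Y^Hq=0$ for every left query $q$ of $J$;

(c) $\dot W=0$.

Condition (a) lowers the dimension by at most $c+2M$, and (b) lowers it by at most $m(\dim\mathcal S+\ell)$. If (a) and (b) hold, then $E\mathcal Q=0$ and $E^H\mathcal S=0$, so that $\dot G=0$. Differentiating $G^HW=0$ now gives $G^H\dot W=0$. Therefore (c) lowers the dimension by at most a further $m(n-g)$.

The space $\mathcal K(A)$ is the kernel of a real-linear map depending smoothly on $A$, so after shrinking it has constant dimension. The bordered matrices

$$\mathcal M=\{\,B=(A,\ Y):A\in\mathcal A,\ Y\in\mathcal K(A)\,\}$$

then form a smooth submanifold of $\mathbb C^{n\times(n+m)}$, with

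$$\operatorname{codim}\mathcal M\le2c+2M+m(n-D+\ell). \tag{3.3}$$

On $\mathcal M$, every quantity computed in $J$ is a smooth function of $B$, and so is its derivative along $YZ^H$. Let $\theta$ consist of $z$ together with the vectors $Z^Hq$, where $q$ runs over the right queries of $J$. It has $M+mp$ components. We claim that, given $\theta$, the segment and its derivative can be carried out with $2r$ products by $B$ and $B^H$.

At the start, the state is $z$ and its derivative is zero. Whenever the current state and its derivative are known, the chain rule gives the next query $q$ and its derivative $\dot q$. For a right product, the response and its derivative are

$$y=B\begin{pmatrix}q\\0\end{pmatrix},\qquad \dot y=A\dot q+YZ^Hq=B\begin{pmatrix}\dot q\\Z^Hq\end{pmatrix}.$$

For a left product, (b) gives $\dot y=A^H\dot q+ZY^Hq=A^H\dot q$. Thus $y$ and $\dot y$ are the first $n$ components of $B^Hq$ and $B^H\dot q$. In either case the chain rule gives the next state and its derivative, which proves the claim.

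In particular, $\dot F$ is a smooth function of $\theta$ and these $2r$ responses. But $EF=Y$, and so by (c)

$$B\begin{pmatrix}\dot F\\I_m\end{pmatrix}=A\dot F+EF=\dot W=0 .$$

Lemma 3.1 yields $\operatorname{codim}\mathcal M\ge m(n-2r)-M-mp$. Comparing this with (3.3) and using $p+\ell=r$, we obtain $m(D-3r)\le3M+2c\le3N$. ∎

To pass to segments of any length, define

$$\Phi(f,t)=\frac{6N}{f}+6\sqrt{\frac{Nt}{f}} .$$

This function decreases with $f$ and increases with $t$.

**Theorem 3.4.** *Let $G$ be determined by $(\mathcal Q,\mathcal S)$, and let $J$ be a segment with $G^HAU_J=0$. If the columns of $U_J$ span a space of dimension $f>0$ modulo $\mathcal Q$, then*

$$g-\dim\mathcal S\le\Phi(f,t(J)).$$

**Proof.** We may suppose that $D=g-\dim\mathcal S$ is positive. Let $r=\lfloor D/6\rfloor$, and delete every $(r+1)$-th product of $J$. What remains consists of at most $1+6t(J)/D$ segments, each with at most $r$ products.

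Choose $f$ columns of $U_J$ that are independent modulo $\mathcal Q$. By Lemma 3.3, each of the segments outputs at most $6N/D$ of them. Hence

$$f\le\frac{6N}{D}\Big(1+\frac{6t(J)}{D}\Big).$$

This has the form $D^2\le\alpha D+\beta$ with $\alpha=6N/f$ and $\beta=36Nt(J)/f$. It implies $D\le\alpha+\sqrt\beta$. ∎

**Corollary 3.5.** *Let $I$ and $J$ be disjoint segments, and let $f>0$.*

(i) *If $I$ precedes $J$, and the columns of $U_J$ span at least $f$ dimensions modulo $\mathcal Q_I$, then $|I|-\dim\mathcal S_I\le\Phi(f,t(J))$.*

(ii) *If $J$ precedes $I$, and the columns of $V_J$ span at least $f$ dimensions modulo $\mathcal S_I$, then $|I|-\dim\mathcal Q_I\le\Phi(f,t(J))$.*

**Proof.** For (i), take $G=V_I$ and use (1.1). For (ii), note that the proofs above made no use of the order of the outputs. They may therefore be applied with $A$ and $A^H$, $U$ and $V$, and right and left interchanged. Take $G=U_I$, for which $G^HA^HV_J=0$. ∎

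The two parts of the corollary are exchanged if we reverse the order of the operations and interchange right with left and $U$ with $V$. Every counting argument based on it therefore has a mirror image.

It is convenient to introduce the *deficit*

$$\delta(I)=|I|-h(I).$$

The deficit is additive over adjacent segments, and it is at most $|I|-\dim\mathcal S_I$.

**Corollary 3.6.** *If $I$ precedes $J$ and $|J|\ge2b>0$, then*

$$\delta(I)\le\Big(1+\frac{a(I)}{b}\Big)\,\Phi(b,t(J)).$$

**Proof.** Delete every $(\lfloor b\rfloor+1)$-th right product of $I$. This leaves at most $1+a(I)/b$ segments, whose deficits sum to $\delta(I)$. Each has at most $b$ right queries, so Corollary 3.5(i) applies to it with $f=b$. ∎

## 4. Lower bounds

Corollary 3.5 controls the deficit of a segment when many outputs follow it. The main work in the next proof is to control the deficit near the end of the run as well.

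**Theorem 4.1.** *There is an absolute constant $C$ such that, in any generator with $T\le2n$, every segment $I$ satisfies*

$$a(I)\ge|I|-C\sqrt N,\qquad h(I)\ge|I|-C\sqrt N .$$

*Consequently every generator has $T\ge2n-2C\sqrt N$.*

**Proof.** Let $x$ be the largest value of $|I|-a(I)$ or $|I|-h(I)$ over all segments. We may suppose that $x\ge120\sqrt N$, so that $n\ge x\ge120$. The complement of a segment consists of two segments, and $T\le2n$. Hence every segment satisfies

$$t(I)\le2|I|+4x,\qquad a(I)\le|I|+5x. \tag{4.1}$$

By mirror symmetry we may assume that $x=\delta(I)$ for some $I$. There are at most $3n$ operations in all, so $I$ can be cut into at most $15$ segments of at most $n/4$ operations each. One of these, $K$, has

$$\delta(K)\ge x/15 .$$

At least $3n/8$ outputs follow $K$, or at least $3n/8$ precede it. Note also that

$$\Phi(n/8,2n)=48N/n+24\sqrt N\le25\sqrt N .$$

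Suppose first that at least $3n/8$ outputs follow $K$. Apply Corollary 3.5(i), with $J$ the rest of the run and $f=3n/8-n/4=n/8$. It gives $\delta(K)\le25\sqrt N$, and hence $x\le375\sqrt N$.

Suppose instead that at least $3n/8$ outputs precede $K$. In the same way, Corollary 3.5(ii) gives $\dim\mathcal Q_{K'}\ge|K'|-25\sqrt N\ge|K'|-x$ for every segment $K'\subseteq K$. With (4.1) this shows that the right queries in $K$ are nearly independent:

$$a(K')-\dim\mathcal Q_{K'}\le6x\qquad(K'\subseteq K). \tag{4.2}$$

Since $|K|\ge\delta(K)\ge x/15$, we can cut $K$ into consecutive segments $K_0,K_1,K_2$ with $|K_2|=\lceil x/30\rceil$. We can arrange moreover that either $|K_1|=8x$, or else $|K_1|<8x$ and $K_0$ is empty. We bound the three deficits in turn.

For $K_2$ we have trivially

$$\delta(K_2)\le|K_2|\le x/30+1\le x/24 .$$

For $K_1$, note that (4.1) gives $a(K_1)\le13x$ and $t(K_2)\le5x$. Corollary 3.6, with $J=K_2$ and $b=x/60$, yields

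$$\delta(K_1)\le781\,\Phi(x/60,5x)\le781\cdot107\sqrt N .$$

For $K_0$ we may assume $\delta(K_0)>0$, so that $|K_1|=8x$. Each operation changes the deficit by at most one. Hence $K_0$ can be cut into two segments $K'$ and $K''$, each of deficit at least $(\delta(K_0)-1)/2$. By (4.2),

$$\dim(\mathcal Q_{K'}\cap\mathcal Q_{K''})\le a(K_0)-\dim\mathcal Q_{K_0}\le6x .$$

Let $\mathcal U$ be the column space of $U_{K_1}$, which has dimension $8x$. Then

$$\dim(\mathcal U\cap\mathcal Q_{K'})+\dim(\mathcal U\cap\mathcal Q_{K''})\le8x+6x .$$

It follows that $\mathcal U$ has dimension at least $x$ modulo one of $\mathcal Q_{K'}$ and $\mathcal Q_{K''}$. Apply Corollary 3.5(i) to the corresponding segment, with $J=K_1$. Since $t(K_1)\le20x$ by (4.1), we obtain

$$\frac{\delta(K_0)-1}{2}\le\Phi(x,20x)\le27\sqrt N ,$$

and so $\delta(K_0)\le55\sqrt N$.

Adding the three bounds gives

$$x/15\le x/24+(781\cdot107+55)\sqrt N ,$$

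whence $x\le4\cdot10^6\sqrt N$. This proves the first assertion. The second is trivial if $T>2n$, and otherwise follows on taking $I$ to be the whole run. ∎

We can now answer the question of the introduction.

**Corollary 4.2.** *Let $8n\le M\le n^2$. Let $\tau(n,M)$ be the least number of products made by a generator with storage $M$ on some nonempty open set of matrices. Then*

$$2n-2C\sqrt M\ \le\ \tau(n,M)\ \le\ 2n-\sqrt{M/2}\,.$$

*The upper bound is attained by an algorithm that succeeds for almost every matrix.*

**Proof.** Combine Theorem 4.1 with Theorem 2.3, taking $d=\lfloor\sqrt{M/2}\rfloor$. ∎

Theorem 4.1 also limits the exceptional families of matrices. If $(2-\varepsilon)n$ products suffice on $\mathcal A$, then

$$M+\operatorname{codim}\mathcal A\ge(\varepsilon n/2C)^2 .$$

The Hermitian matrices, for which conjugate gradients need only one product per step, have codimension $n^2/2$. No family of codimension $o(n^2)$ can share this advantage in storage $o(n^2)$.

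The dependence on the codimension is sharp as well. Shrink the domain of Algorithm 2.2 so that its table, as a function of $A$, has a derivative of constant rank. A level set of the table is then a manifold of codimension at most $d^2$. On it the table need not be stored, and $2n-d-1$ products suffice with storage $4n$.

We next ask whether products of one kind can be replaced by a greater number of the other kind.

**Theorem 4.3.** *Let $d\ge100\sqrt N$ be an integer. A generator that makes at most $n-d$ left products, or at most $n-d$ right products, has*

$$T\ge\frac1{40}\Big(\frac{d^5}{N}\Big)^{1/3}.$$

*In particular, if $N\le10^{-4}n^2$, a generator that never uses $A^H$ has $T\ge\frac1{40}(n^5/N)^{1/3}$.*

**Proof.** By mirror symmetry it is enough to treat left products. Cut the run into segments $I$ and $J$, with $I$ first and $|J|=\lceil d/2\rceil$. Then $\delta(I)\ge\lfloor d/2\rfloor\ge d/3$. Put $\varepsilon=\sqrt N/d\le1/100$ and $\rho=T/d$. Corollary 3.6 with $b=d/4$ gives, after division by $d$,

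$$\tfrac13\le(1+4\rho)\big(24\varepsilon^2+12\varepsilon\sqrt\rho\,\big).$$

If $\rho\le1/2$, the right side is less than $0.27$, which is impossible. Hence $\rho>1/2$, and the right side is at most $6\rho\cdot13\varepsilon\sqrt\rho$. Thus $\rho\ge(234\,\varepsilon)^{-2/3}\ge\varepsilon^{-2/3}/40$. ∎

In the other direction, the components of $A^Hq$ are the numbers $(Ae_i)^Hq$. Bidiagonalization can therefore be carried out with $O(n^2)$ right products and storage $O(n)$. We do not know whether some other pair can be generated without $A^H$ at a substantially lower cost.

Finally we consider Stewart's conjugation process. Given a matrix $P$, it seeks $U=PS^{-1}$, with $S$ upper triangular, such that $(U,V)$ is $A$-conjugate. For the following choices of $P$ and $V$ the lower bound is stronger, even when $A^H$ is available.

**Theorem 4.4.** *Let $P$ be either a constant matrix or the Krylov matrix $(p,Ap,\dots,A^{n-1}p)$ of a constant vector $p$. Let $V$ be a constant matrix or one of $A$, $U$, $AU$. Suppose that for every $A\in\mathcal A$ the matrix $U$ output by a generator has the form $PS^{-1}$, with $S$ upper triangular, and that $(U,V)$ is $A$-conjugate. If $k=\lfloor n/3\rfloor$ and $N\le k^2/12$, then*

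$$T\ge\frac{k^3}{144N}.$$

**Proof.** In each case the column space of $V^{|k}$ is that of a matrix $G$ determined by $(\mathcal Q,0)$, with $\zeta$ constant and $\dim\mathcal Q\le k$:

* if $V$ is constant, take $G=V^{|k}$ and $\mathcal Q=0$;
* if $V=A$, take $G=A^{|k}$ and $\mathcal Q=\operatorname{span}(e_1,\dots,e_k)$;
* if $V=U$ or $V=AU$, take $G=P^{|k}$ or $G=AP^{|k}$ respectively, and let $\mathcal Q$ be the column space of $P^{|k}$.

For a Krylov matrix with columns $p_j$, the last case follows from $\dot p_1=0$ and $\dot p_{j+1}=Ep_j+A\dot p_j$.

Let $J$ be the part of the run after the $k$-th output. Then $G^HAU_J=0$, and the columns of $U_J$ span at least $n-2k\ge k$ dimensions modulo $\mathcal Q$. By Theorem 3.4,

$$k\le\frac{6N}{k}+6\sqrt{\frac{NT}{k}}\le\frac k2+6\sqrt{\frac{NT}{k}},$$

which is the assertion. ∎

We close by collecting the consequences for the schemes of [15, §3], when $A$ is a general matrix and the storage is $O(n)$.

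1. *LU decomposition of $A$* ($P=I$, and $V=I$ or $V=U$). The cost is $\Theta(n^2)$ products. The lower bound is Theorem 4.4. For the upper bound, each $u_k$ solves a system with a leading principal submatrix of $A$. Conjugate gradients on the normal equations solve it with $O(n)$ products.

2. *LU decomposition of $A^HA$* ($P=I$, $V=A$), *orthogonalization* ($P$ constant or Krylov, $V=AU$), and *reduction to Hessenberg form* ($P$ Krylov, $V$ constant). Each costs $\Omega(n^2)$ products, however the directions are computed.

3. *Biconjugation and bidiagonalization.* These can be arranged to take at most $2n$ products. No generator of any conjugate pair saves more than $O(\sqrt n)$ of them, and Algorithm 2.2 shows that a saving of this order is possible.
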